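# Learning a Monotone Rate Table from ACK/NACK Feedback: Worst-Case Backlog Is $\varepsilon^{-2-o(1)}$ but Not $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter serves a queue over an unknown channel. In each slot it sees a scalar channel estimate, chooses a rate in $[0,1]$, and learns only whether that rate exceeded the capacity. The estimate–capacity pairs are i.i.d. with an arbitrary unknown joint law, and arrivals are i.i.d. Suppose that some monotone table from estimates to rates serves the queue with slack $\varepsilon$. We give a policy that does not know $\varepsilon$ and keeps the expected queue size below $\varepsilon^{-2}\exp\big(\mathcal O(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)})\big)$ in every slot. We also prove that, for small $\varepsilon$, every policy has time-average expected queue size at least $\varepsilon^{-2}\exp\big(\Omega(\log^{1/3}(1/\varepsilon))\big)$ over some horizon in some such environment, even if it knows $\varepsilon$. Thus a whole table has the same backlog exponent as a single rate, but its overhead exceeds every power of the logarithm. Both results extend to tables of bounded variation.

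## I. Introduction

Wijewardena, Asgari and Neely [1] asked how much backlog builds up while a transmitter learns its rate from acknowledgments. For traffic slack $\varepsilon$, they proved a lower bound of $\Omega(\varepsilon^{-2})$. Their upper bounds are $\mathcal O(\varepsilon^{-2}\log(1/\varepsilon))$ for known $\varepsilon$ and $\mathcal O(\varepsilon^{-3}\log^{3.5}(1/\varepsilon))$ for unknown $\varepsilon$. They conjectured that $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ is attainable in both cases.

Their transmitter learns one number. A wireless transmitter usually also has a signal strength reading or a channel quality report, whose relation to the capacity is not known exactly. It must then learn a *rate table*, which assigns a rate to each value of the estimate. For a monotone table, direct discretization uses $1/\varepsilon$ bins and $1/\varepsilon$ rates, and costs backlog of order $\varepsilon^{-3}$.

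We show that the true cost is neither $\varepsilon^{-3}$ nor $\varepsilon^{-2}$ up to logarithms. Bins can share their exploration, which restores the exponent 2. However, the transmitter cannot choose which estimate comes next, so each stage of an adaptive search takes time. Data accumulate during that time, and this forces a superpolylogarithmic factor.

**Contributions:**

1. We construct one policy that achieves expected backlog $((1+W)/\varepsilon^2)^{1+o(1)}$ in every slot whenever a table of total variation $W$ has slack $\varepsilon$. Its limiting expected backlog is at most $1/\varepsilon$. It observes the queue, but knows neither $W$, $\varepsilon$, nor any distribution (Theorem 1).
2. For $W\ge1$ and small $\varepsilon$, we prove a converse of $(W/\varepsilon^2)\exp(c\log^{1/3}(1/\varepsilon))$. For $W=1$ it holds even when an optimal table is both nondecreasing and 1-Lipschitz (Theorem 2).
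3. We deduce that regret $H^{2/3}\,\mathrm{polylog}(H)$ over $H$ slots is impossible against such tables, although $H^{2/3+o(1)}$ is achievable (Corollary 2.1).

Without an estimate, Theorem 1 lowers the exponent in [1] for unknown $\varepsilon$ from 3 to $2+o(1)$. Theorem 2 shows that the conjectured polylogarithmic bound cannot extend to rate tables. It does not refute the conjecture in its original model.

### A. Related Work

The worst transient backlog of a learning scheduler with finitely many servers is studied in [2]. Exploration driven by the queue state appears in [3]. Rate adaptation with unknown joint channel–estimator statistics is considered in [4], and queues with parametric context-dependent service in [5].

| Work | What is learned | Upper bound | Lower bound |
|---|---|---|---|
| [1], known $\varepsilon$ | One rate | $\mathcal O(\varepsilon^{-2}z)$ | $\Omega(\varepsilon^{-2})$ |
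| [1], unknown $\varepsilon$ | One rate | $\mathcal O(\varepsilon^{-3}z^{3.5})$ | $\Omega(\varepsilon^{-2})$ |
| This paper, either case | Monotone table | $\varepsilon^{-2}e^{\mathcal O(\sqrt{z\log z})}$ | $\varepsilon^{-2}e^{\Omega(z^{1/3})}$ |

*Table I. Worst-case time-average expected queue size, with $z=\log(1/\varepsilon)$.*

The feedback is that of posted pricing [6], and the estimate is a context. Regret $\tilde{\mathcal O}(H^{2/3})$ is known for linear valuations with additive noise [7]. For scalar contexts with Lipschitz policies and losses, [8] gives $\tilde{\mathcal O}(H^{3/4})$ and notes the lack of a matching lower bound; see also [9]. That rate corresponds to backlog $\max_H(H^{3/4}-\varepsilon H)=\Theta(\varepsilon^{-3})$.

Our search subsamples a tree of alternating sums and optimizations. This idea comes from the edit distance algorithm of [10] and from sparse sampling [11]. Recursive hard instances also appear in [10], where they bound the number of queries. Our converse instead trades queries against time. It also uses the nearly flat goodput curves of [1], [6] and moment matching in the manner of [12].

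### B. Notation

We write $[a:b]=\{a,\dots,b\}$ and $[x]_+=\max\{x,0\}$. Logarithms are natural unless marked. The symbols $c,c',c_1,\dots$ denote positive absolute constants.

## II. System Model

In slot $t$ the transmitter observes $Q(t)$ and an estimate $X(t)\in\mathbb R$. It chooses $V(t)\in[0,1]$ and then observes $\mathbb 1\{V(t)\le C(t)\}$. With service $S(t)=V(t)\mathbb 1\{V(t)\le C(t)\}$, the queue satisfies
$$Q(1)=0,\qquad Q(t+1)=[Q(t)+A(t)-S(t)]_+ .$$
A *table* is a measurable map $f:\mathbb R\to[0,1]$. Its goodput is
$$g(f)=\mathbb E\{f(X)\mathbb 1\{f(X)\le C\}\}.$$
We assume the following.

**A1.** The pairs $(X(t),C(t))\in\mathbb R\times[0,1]$ are i.i.d. The arrivals $A(t)\in[0,1]$ are i.i.d. with mean $\lambda$ and independent of these pairs.

**A2.** Some table $f^*$ of total variation at most $W$ satisfies $g(f^*)\ge\lambda+\varepsilon$, where $\varepsilon>0$.

Monotone tables have total variation at most 1. The table $f^*$ need not be optimal, and the law of $C$ may depend on $X$ arbitrarily. We use a pointwise form of [1, Lemma 2].

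**Lemma 1.** If $0\le r'\le r$, then $r'\mathbb 1\{r'\le C\}\ge r\mathbb 1\{r\le C\}-(r-r')$.

*Proof.* If $r\le C$, both sides equal $r'$. Otherwise the right side is nonpositive. ∎

**Organization.** Section III gives the policy and Section IV the converse. The appendices prove the supporting lemmas.

## III. Unknown $\varepsilon$ and Unknown $W$

The policy breaks ties between estimates by attaching an independent uniform number to each and ordering the pairs lexicographically. We may therefore treat the estimate as having no atoms. This changes neither the goodput nor the variation of $f^*$.

Time is divided into epochs $m=m_0,m_0+1,\dots$. In epoch $m$, let $L$ be the least power of two with $L\ge m^2$, and put
$$B=4^m,\qquad k=\Big\lceil\sqrt{2m/\log_2L}\,\Big\rceil,\qquad b=L^k,\qquad \Theta_m=\Theta_{m-1}+4b^{15}B,$$
with $\Theta_{m_0-1}=0$. Then $b^k\ge B$ and $\log b=\mathcal O(\sqrt{m\log m})$. The absolute constant $m_0$ is large enough that, for $m\ge m_0$,
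$$4(1+\log_2b)\le L,\qquad b\ge1000Lm,\qquad b^{40}\le B,\qquad \Theta_m\le B^{3/2}/4. \tag{1}$$

The policy maintains a table $f$ and looks for rates that beat it. There are three subroutines.

**Search$(Y,s)$.** The input is a binary array $Y(x,y)$ with columns $x\in[0:M-1]$ and rows $y\in\{0,1,\dots\}$. Here $M=b^j$ for some $j\in[1:k]$, and $s>0$.

A *level-$\ell$ block* is an aligned set of $b^\ell$ consecutive columns. For $\ell\ge1$ it has $b$ sub-blocks of level $\ell-1$. A *node* $(I,y)$ consists of a block and a nonnegative integer. Its children are the nodes $(I',y')$ with $I'$ a sub-block of $I$ and $y'\in[by:by+2b-1]$. The root is $([0:M-1],0)$.

A *profile* is a vector $\tau\in\{1,2,4,\dots,b\}^j$. For each profile with $\prod_\ell\tau_\ell\ge s/(2b)$, do the following.

1. Let $G_\ell=\max\{1,\tau_\ell/L\}$. Give each level-$(\ell-1)$ block an independent uniform color in $\mathbb Z/G_\ell\mathbb Z$.
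2. Define marks recursively. A level-0 node $(\{x\},y)$ is *marked* if $Y(x,y)=1$. A sub-block is *useful* for a node if it carries a marked child of that node. A level-$\ell$ node $(I,y)$ is marked if at least $\tau_\ell/(2G_\ell)$ of its useful sub-blocks have color $y\bmod G_\ell$.
3. Select the root. For $\ell=j,\dots,1$, use one round of reads to compute the marks of all children of the selected level-$\ell$ nodes. This computation descends only into sub-blocks of the required color. Then select one marked child in each useful sub-block.

**Compare$(x,r,\eta)$.** This routine acts only in slots whose estimate lies in a given bin $x$. Let $n=L/\eta^2$.

1. Use $f$ for $n$ such slots, and let $\hat g$ be the average service.
2. Use rate $r$ for up to $n$ further such slots, called *trial slots*. Track the sum of $\hat g-S(t)$ over them, and return 0 as soon as it exceeds $n\eta$.
3. After $n$ trial slots, return 1 if the sum is at most $-3n\eta/4$, and 0 otherwise.

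**Improve$(\delta)$.** Let $M$ be the least power of $b$ with $M\ge\delta B$.

1. Use $f$ for $ML-1$ slots. Cut at every $L$-th smallest observed estimate, forming $M$ ordered bins.
2. For each $\eta\in\{\delta/16,\delta/8,\dots,1/2\}$, run Search$(Y,\delta M/(b\eta))$. The entry $Y(x,y)$ is the result of Compare$(x,y\eta,\eta)$, stored when first read. It is 0 if $y\eta>1$.
3. Allot $8Mqn$ slots to each round of reads, where $q=b^6\eta/\delta$. Each bin performs its comparisons one after another and otherwise uses $f$. Unfinished comparisons return 0.
4. After all the searches, update $f$ in every bin where a comparison returned 1. Use the rate of such a comparison with the largest $\eta$.

**Algorithm 1.** Start with $f\equiv0$. Epoch $m$ has two stages.

- *Learning stage.* For $\delta=2^{-1},\dots,2^{-m}$ in turn, call Improve$(\delta)$ $b^5$ times. Then use $f$ until the stage has lasted $B^2$ slots.
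- *Holding stage.* Use $f$. After each slot, end the epoch with probability $e^{-m^2}$.

In either stage, the epoch ends immediately if the queue exceeds $\Theta_m$.

### A. Performance Bounds of the Algorithm

**Theorem 1.** Assume A1 and A2, and let $\Gamma=16(1+W)/\varepsilon^2$. Algorithm 1 satisfies:

1. $\mathbb E\{Q(t)\}\le\Gamma\exp\big(c_1\sqrt{\log\Gamma\,\log\log\Gamma}\big)$ for every $t$.
2. $\limsup_{t\to\infty}\mathbb E\{Q(t)\}\le1/\varepsilon$.

**Corollary 1.1.** Assume only A1, and let $g^*$ be the supremum of $g$ over all tables. If $\lambda<g^*$, then $\limsup_t\mathbb E\{Q(t)\}\le1/(g^*-\lambda)$.

*Proof.* Given a table $f$ and $\delta>0$, choose a step table $h$ with $\mathbb P\{|h(X)-f(X)|>\delta\}\le\delta$. Lemma 1 gives $g([h-\delta]_+)\ge g(f)-3\delta$. So A2 holds with finite $W$ for every $\varepsilon<g^*-\lambda$. ∎

### B. Proof of Theorem 1

An event in epoch $m$ holds *with overwhelming probability* (w.o.p.) if, given the past, it fails with probability at most $e^{-cm^2}$. For large $m_0$, this property survives a union bound over $2^{\mathcal O(m)}$ events. Appendix A proves the following lemma.

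**Lemma 2.** The calls to Improve fit within $B^2$ slots. Let $f^*$ have variation at most $W$, and let $\delta\in\{2^{-1},\dots,2^{-m}\}$ satisfy
$$1+W\le\delta^2B/b^2. \tag{2}$$
If the learning stage runs without interruption, then w.o.p. its final table has goodput at least $g(f^*)-\delta$, and any $u$ consecutive slots of the stage provide service at least $u(g(f^*)-\delta)-b^{15}B$.

Take a power of two $\delta\in(\varepsilon/4,\varepsilon/2]$. Let $m^*\ge m_0$ be the least index from which $B/b^2\ge\Gamma$ always holds. For $m\ge m^*$, condition (2) holds and $\varepsilon\ge B^{-1/2}$. Since $\log b=\mathcal O(\sqrt{m\log m})$,
$$\Theta_{m^*}\le\Gamma\exp\big(\mathcal O(\sqrt{\log\Gamma\log\log\Gamma})\big). \tag{3}$$
Throughout epoch $m$ we have $Q(t)\le\Theta_m$, and the epoch starts with backlog at most $\Theta_{m-1}+1$.

Call an epoch $m\ge m^*$ *good* if its learning stage, run to completion, satisfies Lemma 2 and has at most $\lambda u+b^{15}B$ arrivals in any $u$ consecutive slots. An epoch is good w.o.p. In a good epoch, the backlog stays at most $\Theta_{m-1}+1+2b^{15}B\le\Theta_m-B$ during learning, so learning is not interrupted.

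In the holding stage of a good epoch, the increments $\xi=A-S$ are i.i.d. in $[-1,1]$ with mean at most $-\varepsilon/2$. Hoeffding's lemma gives $\mathbb Ee^{\varepsilon\xi}\le1$. Let $R$ be the largest sum of these increments over a possibly empty interval ending at a fixed slot. The maximal inequality, applied backward in time, gives
$$\mathbb P\{R\ge x\}\le e^{-\varepsilon x},\qquad \mathbb ER\le1/\varepsilon .$$
A good epoch can overflow only if $R\ge B$. Hence, for every $t$ and $m\ge m^*$,
$$\mathbb P\{\text{epoch $m$ ends at slot }t\}\le e^{-cm^2}+e^{-m^2}+e^{-\varepsilon B}\le e^{-c'm^2}. \tag{4}$$

Fix $t$ and $m>m^*$. Let $F_m$ be the event that slot $t$ is in epoch $m$. Let $E_m$ be the event that epoch $m$ is good and slot $t-B^2$ is in its holding stage.

On $F_m\setminus E_m$, the epoch is not good or it began within the last $2B^2$ slots. On $E_m\setminus F_m$, it ended within the last $B^2$ slots. By (4), both events have probability $\mathcal O(B^2e^{-c'(m-1)^2})$.

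On $E_m\cap F_m$ we have $Q(t)\le\max\{R,\Theta_m+\sum\xi\}$, where $R$ and the sum use the preceding $B^2$ increments. Since $\Theta_m\le\varepsilon B^2/4$, Hoeffding's inequality shows that, given $E_m$, the second term is positive with probability at most $e^{-B/32}$. Combining these bounds,
$$\mathbb E\{Q(t)\mathbb 1_{F_m}\}\le\mathbb P\{F_m\}/\varepsilon+a_m,\qquad a_m=2^{\mathcal O(m)}e^{-c'(m-1)^2}.$$
Thus, for every $m_1\ge m^*$,
$$\mathbb E\{Q(t)\}\le\Theta_{m_1}\sum_{m\le m_1}\mathbb P\{F_m\}+\frac1\varepsilon+\sum_{m>m_1}a_m .$$
Taking $m_1=m^*$ and using (3) proves part 1. Every epoch is almost surely finite, so letting $t\to\infty$ and then $m_1\to\infty$ proves part 2. ∎

## IV. Converse Result

We hide a good table among fragments of other good tables, placed at every scale. To recognize a fragment, a policy must recognize several of its pieces. Testing the pieces together multiplies the work, while testing them in turn multiplies the time. We show that every scale therefore costs a constant factor.

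### A. Preliminary Constructions

The parameters of Section III are no longer in use. Let $\varepsilon$ be sufficiently small, let $z=\log(1/\varepsilon)$, and put
$$k=\lceil4z^{2/3}\rceil,\quad p=\lceil z^{1/3}\rceil,\quad\zeta=8p^2\varepsilon,\quad\nu=z^2,\quad\alpha=2^{-33}.$$
Let $b$ be the largest integer with $24pk\zeta b^{k+1}\le1$, and put
$$K=b^k,\qquad\gamma=b^{-\alpha},\qquad T=\Big\lfloor\frac{Kb}{1000\gamma k\zeta^2}\Big\rfloor .$$
Then $\log b=(1-o(1))z^{1/3}/4$, $(4/3)^p\ge b$, and $Kb\ge1/(48pk\zeta)$. In particular,
$$T\ge\varepsilon^{-3}\exp(cz^{1/3}). \tag{5}$$

Consider the grid of *cells* $(x,y)\in[0:K-1]^2$, with column $x$ and row $y$. A *level-$\ell$ box* is an aligned $b^\ell\times b^\ell$ square. A box of level $\ell+1$ splits by columns into $b$ *strips*. Each strip splits by rows into $b$ boxes of level $\ell$.

Declare the whole grid *active*, and assign states downward with independent choices:

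- In an active box, all strips are active.
- In an inactive box, each strip is active with probability $\gamma$.
- In an active strip, exactly one box is active, chosen uniformly.
- In an inactive strip, all $b$ boxes are inactive.

Finally, each cell draws $i$ uniformly from $[0:2p-1]$. Its *phase* $\theta_{x,y}$ is $i\pi/p$ if it is active, and $(i+\frac12)\pi/p$ otherwise.

### B. Environment Construction

Let $O(x)=\sum_{\ell=1}^kb^\ell\lfloor x/b^{\ell-1}\rfloor$. In each slot a uniform column $x$ is drawn, and the estimate is $X=12p\zeta O(x)\in[0,1/2]$. Cell $(x,y)$ owns the $2p$ *listed rates*
$$r_{x,y,j}=\tfrac12+3\zeta\big(2p(O(x)+y)+j\big),\qquad j\in[0:2p-1].$$
They lie in $[1/2,1]$ because $O(x)\le kbK$. Given column $x$, the capacity is supported on 0 and the listed rates of that column, with
$$\mathbb P\{C\ge r_{x,y,j}\mid x\}=\frac{1+\zeta\cos(\theta_{x,y}+j\pi/p)}{4r_{x,y,j}}. \tag{6}$$
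This is a valid tail function, since $(1+\zeta)/(r+3\zeta)\le(1-\zeta)/r$ for $0<r\le1$.

A positive rate can be rounded up to the next listed rate without changing the feedback or reducing the service. Rate 0 and rates above the list give no service and no information. So it suffices to consider policies that, in each slot, *sample* one listed rate or do nothing.

**Lemma 3.** The optimal goodput is $g^*=(1+\zeta)/4$. It is attained by a nondecreasing 1-Lipschitz table with values in $[1/2,1]$. Every rate of an inactive cell has conditional goodput at most $g^*-2\varepsilon$.

*Proof.* By (6), no rate has conditional goodput above $g^*$, and each active cell has a rate attaining it. In an inactive cell the cosine is at most $\cos(\pi/(2p))\le1-p^{-2}$, which gives the last claim.

Each column $x$ has exactly one cell $(x,y(x))$ all of whose enclosing boxes, including itself, are active. Use its best rate. Suppose $x<x'$, and let $\ell$ be the least level at which a box spans both columns. Then
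$$|y(x')-y(x)|+1\le b^\ell\le O(x')-O(x).$$
So the chosen rate increases, by at most $12p\zeta(O(x')-O(x))$. Interpolate linearly, and extend by constants. ∎

Call a sequence of $T$ columns *regular* if each column occurs at most $\nu+2v/K$ times in any $v$ consecutive slots. A Chernoff bound shows that an i.i.d. uniform sequence is irregular with probability at most $KT^2e^{-\nu}=o(1)$. Appendix B proves the main estimate.

**Lemma 4.** Fix a regular column sequence, a randomized policy, and a slot $t\le T$. Over the random environment, the probability that the policy samples an active cell in slot $t$ is at most $1/10$.

### C. Converse Bound

**Theorem 2.** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $W\ge1$, and fix any policy, which may know both. Then there are an environment satisfying A1 and A2 and a horizon $H$ such that
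$$\frac1H\sum_{t=1}^H\mathbb E\{Q(t)\}\ge\frac W{\varepsilon^2}\exp\big(c_2\log^{1/3}(1/\varepsilon)\big).$$
The table $f^*$ can be taken optimal among all tables. For $W=1$, it can also be taken nondecreasing and 1-Lipschitz.

*Proof.* Take $n=\lfloor W\rfloor$ independent copies of the construction, and add $i$ to the estimates of copy $i$. Each slot uses a uniformly random copy. By Lemma 3, an optimal table has variation at most $n$. Let $A(t)\equiv g^*-\varepsilon$ and $H=\lfloor nT/20\rfloor$.

Fix $t\le H$. By Markov's inequality, with probability at least $19/20$ this slot is among the first $T$ visits to its copy. The columns of those $T$ visits are regular with probability $1-o(1)$. Condition on all estimates, and regard the other copies as private randomness of the policy. Lemma 4 then shows that an active cell is sampled with overall probability at most $1/10+1/20+o(1)\le1/4$. By Lemma 3,
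$$\mathbb E\{S(t)\}\le g^*-3\varepsilon/2\qquad(t\le H). \tag{7}$$
Thus $\mathbb E\{Q(t)\}\ge(t-1)\varepsilon/2$, and the time average is at least $(H-1)\varepsilon/4$. Some realization of the environment attains this average. Now apply (5). ∎

**Corollary 2.1.** Let $\mathrm{Reg}(H)$ be the minimax value, under A1, of $H\sup_fg(f)-\sum_{t\le H}\mathbb E\{S(t)\}$, where $f$ ranges over nondecreasing tables. For large $H$,
$$H^{2/3}e^{c_3\log^{1/3}H}\le\mathrm{Reg}(H)\le H^{2/3}e^{c_4\sqrt{\log H\log\log H}}.$$
The lower bound still holds if the tables must also be 1-Lipschitz.

*Proof.* For the lower bound, use (7) with $W=1$ and $\varepsilon=H^{-1/3}e^{c_3\log^{1/3}H}$. For small $c_3$, (5) ensures $H\le T/20$. For the upper bound, run one uninterrupted learning stage of Section III with $B$ the least power of four above $H^{2/3}$. Apply Lemma 2 with $W=1$ and the least $\delta$ satisfying (2). ∎

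## V. Conclusion

For i.i.d. channels, learning a monotone rate table has worst-case backlog $\varepsilon^{-2-o(1)}$, whether or not $\varepsilon$ is known. The remaining factor is not polylogarithmic. Its logarithm lies between orders $\log^{1/3}(1/\varepsilon)$ and $\log^{1/2+o(1)}(1/\varepsilon)$, and we leave this gap open. The constants in both proofs are very large, so the results describe asymptotic limits and do not give a practical design.

## Appendix A. Proofs and Lemmas for Section III

### A. The Search

**Lemma 5.** Search$(Y,s)$ uses at most $b$ rounds, and reads at most $b^5M/s$ entries per column in each round. Suppose that $Y$ is fixed, that $\varphi:[0:M-1]\to[0,M)$ has variation at most $s/(2j)$, and that $Y(x,\lfloor\varphi(x)\rfloor)=1$ in at least $s$ columns. Then w.o.p. the search reads a 1 in at least $s/b^3$ columns.

*Proof.* **Cost.** By (1), the number of rounds is at most $j(1+\log_2b)^j\le L^k=b$.

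Each block has at most one selected node, so each of its sub-blocks starts a round with one run of $2b$ consecutive nodes to evaluate. Since $G_\ell$ divides $2b$, exactly $2b/G_\ell$ nodes of a level-$\ell$ run descend into any given sub-block. Each creates one run there. The number of reads in a column is therefore at most
$$2b\prod_{\ell=1}^j\frac{2bL}{\tau_\ell}\le\frac{4b^4M}s\le\frac{b^5M}s .$$

**Accuracy of marks.** We claim that w.o.p. the root and all its descendants of level $\ell\ge1$ satisfy
$$u\ge\tau_\ell\ \Longrightarrow\ \text{marked}\ \Longrightarrow\ u\ge\tau_\ell/4, \tag{8}$$
where $u$ is the node's number of useful sub-blocks. This is immediate if $G_\ell=1$. Otherwise the marking threshold is $L/2$. Usefulness depends only on colors below level $\ell-1$. Given these colors, the count in Step 2 is $\mathrm{Bin}(u,L/\tau_\ell)$. Chernoff's bound gives failure probability at most $e^{-L/12}$, and there are $2^{\mathcal O(m)}$ nodes and profiles.

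**A successful profile.** Call a block of level $\ell\ge1$ *rough* if $\varphi$ oscillates on it by more than $b^\ell$. At each level, rough blocks contain at most $s/(2j)$ columns. Hence a set $\mathcal T_0$ of at least $s/2$ of the promised columns avoids all rough blocks.

Given a set $\mathcal T_{\ell-1}$ of level-$(\ell-1)$ blocks, group their parents by the dyadic range $[\tau,2\tau)$ of the number of members they contain. Let $\mathcal T_\ell$ be the group containing the most members, and let $\tau_\ell$ be its value of $\tau$. Then
$$|\mathcal T_\ell|\ge\frac{|\mathcal T_{\ell-1}|}{2\tau_\ell(1+\log_2b)}.$$
Since $|\mathcal T_j|=1$, we obtain $\prod_\ell\tau_\ell\ge s/(2b)$. So the search tries this profile.

For a level-$\ell$ block, put $y(I)=\lfloor b^{-\ell}\min_I\varphi\rfloor$. If $I$ is not rough, then $(I',y(I'))$ is a child of $(I,y(I))$ for every sub-block $I'$. By induction and (8), $(I,y(I))$ is marked for every $I\in\mathcal T_\ell$. In particular, the root is marked. By (8) again, Step 3 reaches at least $\prod_\ell(\tau_\ell/4)\ge s/b^3$ marked level-0 nodes, in distinct columns. ∎

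### B. One Improvement

Write $g_x$ for goodput conditional on bin $x$. The *loss* of a trial slot using rate $r$ in bin $x$ is $\Delta=g_x(f)-g_x(r)$. Other slots have loss 0.

**Lemma 6.** Improve$(\delta)$ lasts at most $b^9B/\delta$ slots. W.o.p., its positive losses sum to at most $b^9B$ and $g(f)$ does not decrease. If (2) holds and $g(f)\le g(f^*)-\delta$, then w.o.p. $g(f)$ increases by at least $\delta/b^5$.

*Proof.* There are at most $m+4$ searches. Each has at most $b$ rounds, with at most $q$ comparisons per bin in a round. Since $M\le b\delta B$ and $\eta\ge\delta/16$, a round lasts at most $128b^7LB/\delta$ slots. With (1), this gives the time bound.

Each bin probability is distributed as the $L$-th smallest of $ML-1$ independent uniform variables. By Chernoff's bound, w.o.p. all bin probabilities lie in $[1/(2M),2/M]$. Then w.o.p. every bin occurs at least $2qn$ times in every round, so all comparisons finish.

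For each search, draw in advance the $2n$ conditional channel samples that each entry with $y\eta\le1$ would use. This does not change the law of the process, and it defines an array $Y$ independent of the colors. By Hoeffding's maximal inequality, w.o.p. every such entry has $|\hat g-g_x(f)|\le\eta/8$, and all its centered partial sums of trial service are at most $n\eta/8$ in absolute value.

After $i$ trial slots, the tracked sum is then within $n\eta/4$ of $i\Delta$. Consequently:

- If $\Delta\le-\eta$, the comparison returns 1.
- If it returns 1, then $\Delta\le-\eta/2$.
- Its total loss is at most $n\eta+1+n\eta/4\le2L/\eta$.

So $g(f)$ does not decrease, and the positive losses sum to at most $(m+4)b\cdot2b^6LM/\delta\le b^9B$.

For the last claim, (2) gives $1+W\le\delta M/b^2$. Let $\rho_x$ be the infimum of $f^*$ on bin $x$. The sequence $(\rho_x)$ has variation at most $W$, and the oscillations of $f^*$ on the bins sum to at most $W$. By Lemma 1, the table $(\rho_x)$ has goodput at least
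$$g(f^*)-2W/M\ge g(f)+\delta/2 .$$
Hence the advantages $[g_x(\rho_x)-g_x(f)]_+$ sum to at least $\delta M/4$. Those below $\delta/8$ contribute at most $\delta M/8$. So, for one of the values of $\eta$, the number of bins with advantage in $[2\eta,4\eta)$ is at least
$$\frac{\delta M}{32(m+4)\eta}\ge\frac{\delta M}{b\eta}=s .$$

Put $\varphi(x)=\rho_x/\eta$. By Lemma 1, $Y(x,\lfloor\varphi(x)\rfloor)=1$ in these bins. Also $\varphi\le16/\delta<M$, and the variation of $\varphi$ is at most $W/\eta\le s/b\le s/(2j)$. By Lemma 5, the goodput rises by at least
$$\frac s{b^3}\cdot\frac\eta2\cdot\frac1{2M}\ge\frac\delta{b^5}.\qquad∎$$

### C. Proof of Lemma 2

The calls with parameter $\delta'$ take at most $b^{14}B/\delta'$ slots. The total is at most $2b^{14}B^{3/2}\le B^2$.

Assume that the conclusions of Lemma 6 hold for all calls. Condition (2) holds for every $\delta'\ge\delta$. By induction, the gap $g(f^*)-g(f)$ is at most $2\delta'$ during the calls with such a parameter $\delta'$, and at most $\delta'$ afterward. This proves the claim on the final table.

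Summed over the slots of these calls, the gap is at most $2mb^{14}B$. In later slots it is at most $\delta$. The positive losses in the whole stage sum to at most $mb^{14}B$.

Let $f_t$ and $\Delta(t)$ be the table and loss in slot $t$. Given the past, whether a trial occurs, and at which rate, depends only on the bin. So $S(t)+\Delta(t)-g(f_t)$ is a martingale difference whose range has length at most 3. By Azuma's inequality, w.o.p. its sum over every interval of the stage is at least $-3B\sqrt L$. Finally, $3mb^{14}B+3B\sqrt L\le b^{15}B$. ∎

## Appendix B. Proofs for Section IV

Fix a regular column sequence. All times below are at most $T$.

A *sampler* for a box or strip decides in each slot whether to sample one of its listed rates in the current column, and which one. It may use its earlier outcomes and an independent random seed. Given the state of a box or strip, its interior is independent of the rest of the construction. Hence a sampler for a larger region, together with a fixed law for the outside part, induces a sampler for the smaller region. A sampler halted at a stopping time is again a sampler.

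For a box or strip, let $\mathbb P_0$ and $\mathbb P_1$ be the laws when it is inactive and active. Let $\chi(u)$ indicate a sample in slot $u$, and let $N(t)=\sum_{u\le t}\chi(u)$. Write $\Lambda(t)$ for the likelihood ratio $d\mathbb P_1/d\mathbb P_0$ of the seed and outcomes of a box, and $U(t)$ for that of a strip. The construction gives
$$U=\frac1b\sum_{j=1}^b\Lambda_j,\qquad\Lambda=\prod_{i=1}^b\frac{U_i}{1-\gamma+\gamma U_i}, \tag{9}$$
where $j$ ranges over the boxes of a strip and $i$ over the strips of a box. Each ratio is a martingale under its own $\mathbb P_0$. Define
$$I(t)=\mathbb E_0\frac{(\Lambda(t)-1)^2}{\Lambda(t)+b},\qquad J(t)=\mathbb E_0\frac{(U(t)-1)^2}{U(t)+1}.$$

Relative to ACK probability $1/(4r)$, an outcome at rate $r$ has likelihood $1+\kappa h$, where $h$ is the cosine in (6). Here $\kappa=\zeta$ for an ACK and $\kappa=-\zeta/(4r-1)$ for a NACK. So $|\kappa|\le\zeta$, and its conditional mean has absolute value at most $\zeta^2$. One sample changes any of the ratios by a factor of at most 2.

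### A. A Bound in Terms of Work

**Lemma 7.** For a level-$\ell$ box, $\mathbb E_0\{-\log\Lambda(t)\}\le6\zeta^2b^{-\ell}\,\mathbb E_0N(t)$.

*Proof.* The left side is $D_{\rm KL}(\mathbb P_0\|\mathbb P_1)$. For two fixed phases, one sample has divergence at most its $\chi^2$ divergence, which is at most $4\zeta^2/(1-\zeta)\le6\zeta^2$. The chain rule and joint convexity give the case $\ell=0$.

For a strip, $-\log U\le-\frac1b\sum_j\log\Lambda_j$, which gains the factor $1/b$.

For a box, expand $-\log\Lambda$ using (9). The expectation of term $i$ is the divergence of the mixture law of strip $i$ from its active law. By convexity, this is at most $1-\gamma$ times the divergence of the inactive law from the active law. Finally, $1-\gamma$ times the expected number of samples under the inactive law is at most the expected number under the mixture. ∎

### B. A Cell Reveals Almost Nothing at First

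Let $\beta=72\zeta^2\nu$.

**Lemma 8.** For a cell, $I(t)\le5\,\mathbb E_0\{(\beta N(t))^p\}$.

*Proof.* Let $N_0=\lfloor2/\beta\rfloor$ and $r_n=3\zeta\sqrt{n\nu}=\sqrt{\beta n/8}$. After $n$ samples, the likelihood of phase $\theta$ is
$$\mathcal L(\theta)=\prod_{a=1}^n\big(1+\kappa_a\cos(\theta+\phi_a)\big),$$
where $\phi_a$ is the angle $j\pi/p$ of the rate sampled. Apply Azuma's inequality to real and imaginary parts, and bound the drift by $n\zeta^2\le\zeta\sqrt{n\nu}$. This gives
$$\Big|\sum_{a\le n}\kappa_ae^{\mathrm i\phi_a}\Big|\le r_n\qquad\text{for all }n\le\min\{N_0,N(t)\}, \tag{10}$$
except with probability $4N_0e^{-\nu}\mathbb P_0\{N(t)\ge1\}$. The bound holds under either law, because the time of the first sample depends only on the seed.

Suppose $1\le n\le N_0$ and (10) holds for this $n$, so that $r_n\le1/2$. For real $\theta$, we have $\mathcal L(\theta)\ge e^{-r_n-n\zeta^2}\ge1/2$. For $|\operatorname{Im}\theta|\le\log(1/r_n)$, the inequality $|1+w|\le e^{\operatorname{Re}w+|w|^2/2}$ gives
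$$|\mathcal L(\theta)|\le\exp\big(1+n\zeta^2/(2r_n^2)\big)\le3 .$$
Shifting the contour bounds the Fourier coefficients by $|\hat{\mathcal L}(m)|\le3r_n^{|m|}$.

The averages of $\mathcal L$ over the active and inactive phases are $\sum_m\hat{\mathcal L}(2pm)$ and $\sum_m(-1)^m\hat{\mathcal L}(2pm)$. They differ by at most $13r_n^{2p}$. Hence
$$|\Lambda-1|\le26r_n^{2p}\le\min\{1,(\beta n)^p\}.$$

Let $\rho$ be the first slot in which (10) fails or sample $N_0$ is taken. The event $\{\rho>t\}$ contributes at most $\mathbb E_0\{(\beta N(t))^p\}$ to $I(t)$. The integrand of $I$ is at most $\Lambda+1$, so the event $\{\rho\le t\}$ contributes at most
$$\mathbb P_1\{\rho\le t\}+\mathbb P_0\{\rho\le t\}\le3\,\mathbb P_0\{N(t)\ge N_0\}+8N_0e^{-\nu}\,\mathbb P_0\{N(t)\ge1\}.$$
The claim follows from $\beta N_0\ge1$ and $8N_0e^{-\nu}\le\beta^p$. The latter holds because $\beta^p=e^{-\mathcal O(z^{4/3})}$. ∎

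### C. From Boxes to Strips

**Lemma 9.** Fix $t$ and weights $w_u\ge0$. Suppose that every sampler for a level-$\ell$ box satisfies $I(t)\le\mathbb E_0\sum_{u\le t}w_u\chi(u)$. Then every sampler for a strip of such boxes satisfies
$$J(t)\le\frac{72}b\,\mathbb E_1\sum_{u\le t}w_u\chi(u).$$

*Proof.* Let $\psi(x)=1/(1+x)$. Since $\psi''$ decreases, $\sum_j\psi(x_j)-\psi(\sum_jx_j)$ is convex in each nonnegative coordinate. Take $x_j=\Lambda_j/b$. When the strip is inactive, at most one coordinate changes in a slot. That coordinate is chosen predictably, and it changes by a martingale increment. By Jensen's inequality,
$$\mathbb E_0\psi(U)-\psi(1)\le\sum_j\big(\mathbb E_0\psi(\Lambda_j/b)-\psi(1/b)\big).$$
The identity
$$\psi(x)-\psi(a)-\psi'(a)(x-a)=\frac{(x-a)^2}{(1+a)^2(1+x)}$$
turns this into $J\le(4/b)\sum_jI_j$.

Apply this bound to the sampler halted at the first slot $\rho$ with $U(\rho)\le1/2$. At that slot the integrand of $J$ is at least $1/6$. If sampling continues, its conditional expectation stays at most $U(\rho)+1\le3/2$. Hence
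$$J(t)\le9J(t\wedge\rho)\le\frac{36}b\,\mathbb E_0\sum_{u\le t\wedge\rho}w_u\chi(u)\le\frac{72}b\,\mathbb E_0\sum_{u\le t}U(u-1)w_u\chi(u).$$
Since $\chi(u)$ is predictable, a change of measure finishes the proof. ∎

### D. Trading Work Against Time

The next lemma weights each sample by how long before the deadline it was taken. With these weights, each level gains a factor $2b$, where Lemma 7 gains only $b$. Define
$$w(v,d)=d^{-16}(v+d)^{p+15},\qquad\omega=5p\beta(2\beta/K)^{p-1}.$$

**Lemma 10.** For every sampler for a level-$\ell$ box, every $t$, and every real $d\ge2^\ell\nu K$,
$$I(t)\le\omega(2b)^{-\ell}\,\mathbb E_0\sum_{u\le t}w(t-u,d)\chi(u).$$

*Proof.* Let $\ell=0$. If the $i$-th latest sample occurs in slot $u$, regularity gives
$$i\le\nu+2(t-u+1)/K\le2(t-u+d)/K .$$
Now combine Lemma 8 with $N^p\le p\sum_{i\le N}i^{p-1}$ and $(v+d)^{p-1}\le w(v,d)$.

Assume the claim at level $\ell$. Consider a box of level $\ell+1$ and $d\ge2^{\ell+1}\nu K$. Put
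$$Z=\omega(2b)^{-\ell}\,\mathbb E_0\sum_{u\le t}w(t-u,d)\chi(u).$$
We must show that $I(t)\le Z/(2b)$.

**Step 1: divergence estimates.** Fix a stopping time $\tau\le t'$, and evaluate all ratios at $\tau$. Let $\mathbb E^i$ refer to the law with strip $i$ inactive and all other strips active, and let $J_i=\mathbb E^i\{(U_i-1)^2/(U_i+1)\}$. Apply Lemma 9 to each strip, with the other strips active. For $d'\in\{d/2,2d\}$, a change of measure from $\mathbb P_1$ to $\mathbb P_0$ gives
$$\sum_iJ_i\le\frac{72}b\,\omega(2b)^{-\ell}\,\mathbb E_0\sum_{u\le\tau}\Lambda(u-1)w(t'-u,d')\chi(u). \tag{11}$$

Let $D=\mathbb E_0\{\Lambda\log\Lambda-\Lambda+1\}=\mathbb E_1\log\Lambda$. By (9), $D=\sum_i\mathbb E^iF(U_i)$, where
$$F(U)=U\log(U/\mu)-(U-\mu),\qquad\mu=1-\gamma+\gamma U .$$
We always have $F(U)\le(U-\mu)^2/\mu\le(U-1)^2$. For $U\ge2$ we also have $F(U)\le U\log(1/\gamma)$ and $U\le6(U-1)^2/(U+1)$. Since $\log(1/\gamma)\ge1$, it follows that
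$$D\le6\log(1/\gamma)\sum_iJ_i,\qquad\text{and}\qquad D\le5\sum_iJ_i\ \text{ if always }\max_iU_i\le4. \tag{12}$$

We will also use
$$\frac{(\Lambda-1)^2}{\Lambda+b}\le\frac4{\log b}\,(\Lambda\log\Lambda-\Lambda+1). \tag{13}$$
Indeed, the last factor is at least $(\Lambda-1)^2/(2\sqrt b)$ when $\Lambda\le\sqrt b$, and at least $\Lambda\log(b)/4$ otherwise.

**Step 2: splitting by the time of the first evidence.** Let $\sigma$ be the first slot in which $\Lambda\ge2$ or some $U_i\ge2$. Let $\rho$ be the first slot $u$ in which either $\Lambda(u)\ge b$, or $u=\sigma\le t-d$.

The integrand of $I$ equals $\Lambda-b-2+(b+1)^2/(\Lambda+b)$. After $\rho$, its conditional expectation therefore increases by at most $2\Lambda(\rho)$. If $\Lambda(\rho)\ge b$, this is at most eight times its value at $\rho$. Hence
$$I(t)\le9I(t\wedge\rho)+2\,\mathbb P_1\{\sigma\le t-d\}. \tag{14}$$

**Step 3: the first term.** Use (11) with $\tau=t\wedge\rho$, $t'=t$ and $d'=d/2$. For $u\le\tau$, we claim that
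$$\Lambda(u-1)\,w(t-u,d/2)\le2^{17}w(t-u,d).$$
If $u\le t-d$, then $\Lambda(u-1)<2$ and the ratio of the weights is at most $2^{16}$. Otherwise $\Lambda(u-1)<b$ and the ratio is at most $2^{16}(3/4)^{p+15}\le2^{16}/b$.

By (11)–(13) and $\log(1/\gamma)=\alpha\log b$,
$$9I(t\wedge\rho)\le9\cdot24\alpha\cdot72\cdot2^{17}\,\frac Zb\le\frac Z{4b}.$$

**Step 4: the second term.** Let $t'=\lfloor t-d\rfloor$. The term vanishes unless $t'\ge1$. Use (11) with $\tau=t'\wedge\sigma$ and $d'=2d$. At $\tau$, all $U_i\le4$. Also $\Lambda\le6(\Lambda\log\Lambda-\Lambda+1)$ for $\Lambda\ge2$. By (12),
$$\mathbb P_1\{\sigma\le t'\}\le\mathbb P_1\{\Lambda\ge2\}+\sum_i\mathbb P_1\{U_i\ge2\}\le6D+6\sum_iJ_i\le36\sum_iJ_i .$$
For $u\le\tau$ we have $\Lambda(u-1)<2$ and $w(t'-u,2d)\le2^{-16}w(t-u,d)$. Therefore
$$2\,\mathbb P_1\{\sigma\le t-d\}\le2\cdot36\cdot72\cdot2\cdot2^{-16}\,\frac Zb\le\frac Z{4b}.$$
Substituting both bounds into (14) completes the induction. ∎

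### E. Proof of Lemma 4

Suppose that the cell sampled in slot $t$ is active. Then either its level-$(k-1)$ box is active, or it lies in an active box whose parent box is inactive.

**Case 1: the level-$(k-1)$ box is active.** Apply Lemma 10 at that level with $d=T$, which is at least $2^k\nu K$. Since $4\beta T/K\le b^2$,
$$I(t)\le5pb\,2^{15-k}(4\beta T/K)^p\le5pb\,2^{15-k}b^{2p}\le e^{-z^{2/3}}.$$
By Cauchy–Schwarz, the total variation distance between the active and inactive laws of this box is at most $\sqrt{(b+1)I(t)}=o(1)$.

Consider the top-level strip containing the current column. Exactly one of its $b$ boxes is active, chosen uniformly. If all were inactive, the probabilities of sampling them in slot $t$ would sum to at most 1. So Case 1 has probability at most $1/b+o(1)$.

**Case 2: an active box has an inactive parent.** Fix a level-$\ell$ box $\mathcal B$ meeting the current column, with $\ell<k$. Let $E$ be the event that slot $t$ samples $\mathcal B$. Let $F_1$ be the event that its parent is inactive and $\mathcal B$ is active. Let $F_0$ be the event that its parent and its strip are both inactive.

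Then $\mathbb P\{F_1\}\le(2\gamma/b)\mathbb P\{F_0\}$, and the phases outside $\mathcal B$ have the same law given either event. The Hellinger bound $\big(\sqrt{\mathbb P_1(E)}-\sqrt{\mathbb P_0(E)}\big)^2\le D_{\rm KL}(\mathbb P_0\|\mathbb P_1)$ and Lemma 7 give
$$\mathbb P\{E\mid F_1\}\le2\,\mathbb P\{E\mid F_0\}+12\zeta^2b^{-\ell}\,\mathbb E\{N_{\mathcal B}(t)\mid F_0\}.$$
Consequently,
$$\mathbb P\{E\cap F_1\}\le\frac{2\gamma}b\Big(2\,\mathbb P\{E\}+12\zeta^2b^{-\ell}\,\mathbb EN_{\mathcal B}(t)\Big).$$

Sum over the level-$\ell$ boxes meeting the current column. The events $E$ are disjoint. These boxes share the same $b^\ell$ columns, so regularity bounds their total number of samples by $b^\ell(\nu+2T/K)\le3b^\ell T/K$. Summing also over the $k$ levels, Case 2 has probability at most
$$\frac{2\gamma k}b\Big(2+\frac{36\zeta^2T}K\Big)\le0.072+o(1).$$
For sufficiently small $\varepsilon$, the two cases together have probability at most $1/10$. ∎
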